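# Context-Free Languages with Prescribed Asymptotics and the Nonexistence of a Best Grammar

Claude

*Autonomous unpublished manuscript*

For every regularly varying function $f$ of index greater than $-1$ that is sufficiently easy to compute, a context-free language is constructed which has asymptotically $2^n f(n)$ strings of length $n$. It follows that no computable positive summability method makes average derivational complexity converge for all context-free grammars, and that a context-free language may have no best grammar in the limit. Two conditions are given under which convergence is restored.

## 1. INTRODUCTION AND DEFINITIONS

A language has many grammars, and a machine which learns the language ought to end by preferring the best of them. Feldman (1972) made this requirement precise within the model of Gold (1967). He charged a grammar for its size and for the work of deriving the sample, and studied a machine which always guesses the cheapest grammar. Given positive and negative examples, this machine eventually guesses only correct grammars, provided the cost of some correct grammar stays bounded (his Corollary 3.7). If the costs of the correct grammars converge, it eventually guesses only those of least limiting cost (his Corollary 3.8).

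Feldman found convergence hard to establish (cf. Feldman et al., 1969) and proposed to obtain it by regulating the presentation and using summability methods. We show that the proposal fails for context-free grammars when the strings arrive in the most natural order, that of length.

An average over all strings up to a given length depends on how many strings there are of each kind, so we are led to a question about counting. For an unambiguous language the generating function is algebraic (Chomsky and Schützenberger, 1963), and so is the density when it exists (Berstel, 1972). The number of strings of length $n$ behaves along residue classes like $c\rho^n n^\alpha$, where $\alpha$ is a dyadic rational (Banderier and Drmota, 2015).

Much less is known about ambiguous languages. Their growth is either polynomial or exponential (Incitti, 2001; Bridson and Gilman, 2002). Kemp (1980) found a transcendental density, and Kozik (2005) proved that the existence of a density is undecidable. Flajolet (1987) analyzed many languages with transcendental generating functions and asked what can be said in general.

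Our main result, Theorem 2.5, is that the factor multiplying the exponential can be prescribed almost at will. There are, for example, context-free languages whose numbers of strings of length $n$ are asymptotic to

$$2^n n^{-1/3},\qquad 2^n n^{\pi}/\log\log n,\qquad 2^n(2+\sin\log\log n).$$

The exponents above $-1$ which occur are exactly the limit computable ones, so an exponent need not even be computable. This recalls the characterization of entropies of tiling systems by Hochman and Meyerovitch (2010), although the methods differ. Section 3 applies the theorem to inference.

The construction borrows two devices. Incorrect machine computations form a context-free language (Hartmanis, 1967), and so do the non-prefixes of suitable infinite words (Autebert et al., 1987). The new step is to make each correct computation impose a waiting time, through which it controls the dominant singularity of the generating function.

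All grammars are context-free, and logarithms are to base 2. The length of a string $y$ is $l(y)$. The length $l(G)$ of a grammar is the total number of symbols in its productions. We write $N_L(n)$ for the number of strings of length $n$ in $L$. The *complete sample* $S_n$ consists of the nonempty strings of $L$ of length at most $n$.

Let $d(y,G)$ be the least number of steps in a derivation of $y$. As in Feldman's Remark 3.1, the *derivational complexity* of a sample is

$$d(S,G)=\frac1{|S|}\sum_{y\in S}\frac{d(y,G)}{l(y)},$$

with value 0 for the empty sample. It is bounded for each $G$, because a shortest derivation of a nonempty string $y$ has $O(l(y))$ steps.

A real number is *limit computable* if it is the limit of a computable sequence of rationals. A positive measurable function $f$, defined for large $x$, is *regularly varying of index* $\alpha$ if $f(tx)/f(x)\to t^\alpha$ for every $t>0$. We use two standard facts (Bingham et al., 1987, Sections 1.5 and 1.7).

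**R1.** The convergence is uniform for $t$ in compact subsets of $(0,\infty)$. For each $\varepsilon>0$, we have $f(tx)/f(x)\le 2\max(t^{\alpha+\varepsilon},t^{\alpha-\varepsilon})$ whenever $x$ and $tx$ are large enough.

**R2** (Karamata). If $c_n\ge0$, $\alpha\ge0$ and $\sum c_nz^n\sim f(1/(1-z))$ as $z\uparrow1$, then $c_0+\dots+c_n\sim f(n)/\Gamma(1+\alpha)$.

**Definition 1.1.** A regularly varying function $f$ is *feasible* if there are rationals $F(m)$, computable in time polynomial in $\log m$, such that $F(m)-\log f(2^m)\to0$. It is *attained* if some context-free language $L$ has $N_L(n)\sim2^nf(n)$.

We extend $F$ linearly between consecutive integers.

**Lemma 1.2.** Let $f$ be feasible of index $\alpha$. Then the slopes of $F$ tend to $\alpha$, the number $\alpha$ is limit computable, and $\log f(2^x)=F(x)+o(1)$ for real $x$. The functions $f(x^2)$ and $cx^rf(x)^s$ are feasible for all rational $r,s$ and all limit computable $c>0$.

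**Proof.** We have $F(m+1)-F(m)\to\alpha$ by definition, and R1 gives the estimate between integers. In the last assertion only the constant needs comment. Run a program which lists rationals converging to $\log c$ for $\log m$ steps, and use the last value listed, or 0 if there is none. ∎

## 2. COUNTING STRINGS

We first construct a sparse set of strings which carry numerical instructions. A pushdown automaton will be able to verify that a string is *not* in this set.

**Lemma 2.1.** There are an alphabet $\Delta$, with $g=|\Delta|+1$ a power of two, and a homomorphism $\delta:\Delta^*\to\{0,1\}^*$ having the following property.

Let $e(m,j)$ and $\nu(m,j)$, for $0\le j<m$, be positive integers computable in time polynomial in $\log m$. Suppose that $\sqrt m\le e(m,j)\le m$ and $\nu(m,j)\le m^2$ for large $m$. Then one can construct a grammar for $\Delta^*-W$, where $W$ consists of distinct strings $x_{m,j}$, one for each of all but finitely many pairs $(m,j)$, such that:

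(a) $l(x_{m,j})=m$;

(b) $\delta(x_{m,j})$ is the binary numeral of $\nu(m,j)$, written with exactly $e(m,j)\le m$ digits, least significant first.

**Proof.** Let $\chi$ be the infinite word $|1|10|11|100|\cdots$. The *tail* of a prefix of $\chi$ with at least two bars is the suffix starting at its last bar but one. The tail of the prefix of length $m$ has length $O(\log m)$, and $m$ can be computed from it in polynomial time.

Fix a deterministic one-tape universal machine with polynomial overhead. Its inputs will have the form $\tilde\nu;j;t_1;t_2;\Pi$. Here $\tilde\nu$ is the reversed binary numeral of a positive integer $\nu$, and $j$ is a binary numeral; neither has superfluous zeros. The program $\Pi$ reads $t_1,t_2$ as tails and computes the corresponding lengths $m,e$. It accepts iff $j<m$, $e=e(m,j)$ and $\nu=\nu(m,j)$.

A letter of $\Delta$ has four tracks. A string belongs to $W$ iff the following conditions hold.

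1. The first track is a prefix of $\chi$, with tail $t_1$.
2. The second is a prefix of $\chi$, of length $e$ and with tail $t_2$, followed by blanks.
3. The third lists the configurations of an accepting computation on an input $\tilde\nu;j;t_1;t_2;\Pi$, followed by blanks. Its first configuration ends before the tail on the second track begins.
4. The fourth contains $\tilde\nu$, then zeros up to position $e$, then blanks.

The homomorphism $\delta$ reads the fourth track and erases blanks. The alphabet does not depend on $\Pi$, and we add unused letters to make $g$ a power of two.

A pair $(m,j)$ determines all four tracks. When $m$ is large a string satisfying the conditions exists, since the tails and the whole computation have length polynomial in $\log m$, whereas $e\ge\sqrt m$.

It remains to recognize the complement. All the conditions can be tested by a finite automaton except for three kinds:

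- Each numeral on the first two tracks must be followed by its successor, or at the end by a prefix of its successor.
- Each configuration except the last must be followed by its successor.
- The two tails must agree with their copies in the first configuration.

Each of these compares a factor $v$ with the image of an earlier, disjoint factor $u$ under a function computed by a finite transducer. A pushdown automaton can verify a failure. It guesses $u$, simulates the transducer, and counts its outputs up to a guessed position. It remembers the output at that position, or the fact that the output has ended, and counts down in $v$ to find the discrepancy. Thus $\Delta^*-W$ is a finite union of context-free languages, whose grammars are obtained effectively from $\Pi$. ∎

Let $q=2^b>g$. We take two disjoint alphabets of $q$ letters each. The first is

$$T_1=(\Delta\cup\{\#\})\times\{1,\dots,q/g\},$$

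whose second coordinate serves only to adjust its size and is ignored in what follows. The second, $T_2$, includes the letters $0$, $1$ and $\diamond$. A string over $T_1$ divides uniquely into *blocks*, each ending at its first $\#$, and a remainder without $\#$. A string over $T_2$ divides in the same way at the letters $\diamond$.

Call the block $x_{m,j}\#$ a *debt*. A block over $T_2$ *pays* this debt if it consists of an $e(m,j)$-digit binary numeral for a number less than $\nu(m,j)$, followed by $\diamond$. Exactly $\nu(m,j)$ blocks do so. Put

$$p(m,j)=\nu(m,j)\,q^{-e(m,j)-1}.$$

Let $K$ consist of the strings $uv$, with $u\in T_1^*$ and $v\in T_2^*$, such that the debts of $u$, taken from last to first, are paid by a subsequence of the blocks of $v$.

**Lemma 2.2.** The language $K$ is context-free. For $0<z<1$,

$$\sum_n N_K(n)(z/q)^n=\frac1{(1-z)\,(1-\varphi(z))\,(1-(1-1/g)z)},\tag{1}$$

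where $\varphi$ is a power series with nonnegative coefficients. As $z\uparrow1$,

$$1-\varphi(z)=\sum_{m,j}g^{-m-1}\frac{\sigma}{\sigma+p(m,j)}+O(1-z),\tag{2}$$

where the sum is over the debts and $\sigma=\sigma(z)\sim q(1-z)$.

**Proof.** A pushdown automaton treats each block $x\#$ of $u$ in one of two ways. It may verify that $x\notin W$, working above the present contents of its store and erasing its work afterwards. Or it may push a delimiter and $\delta(x)$. It then either skips each block of $v$ or pops one numeral and checks that the block is a smaller numeral of the same length. It accepts if the store is empty at the end.

Every debt must be pushed, and pushing any other block only adds a requirement. Hence the automaton accepts exactly $K$.

To count strings, give each letter the weight $z/q$. The total weights of all blocks over $T_1$ and over $T_2$ are

$$A(z)=\frac{z/g}{1-(1-1/g)z},\qquad B(z)=\frac{z/q}{1-(1-1/q)z}.$$

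Put $\sigma=1-B(z)$. Then $\sigma\sim q(1-z)$ and $1-A(z)=O(1-z)$.

Suppose $u$ has debts $D_1,\dots,D_r$. If they can be paid at all, each can be paid at the earliest opportunity. Thus $uv\in K$ iff $v=v_r\cdots v_1v_0$, where $v_0$ is arbitrary and each other $v_i$ is a sequence of blocks of which the last, and only the last, pays $D_i$. This factorization is unique. For a debt with parameters $e$ and $p$, the possible $v_i$ have total weight

$$\frac{pz^{e+1}}{1-(B(z)-pz^{e+1})}=\frac{pz^{e+1}}{\sigma+pz^{e+1}}.$$

Let $\varphi(z)$ be the total weight of the blocks over $T_1$ when each debt is multiplied by this factor. Then (1) holds, its three factors accounting for $v_0$, for the blocks of $u$ with their payments, and for the remainder of $u$. Moreover,

$$1-\varphi(z)=1-A(z)+\sum_{m,j}g^{-m-1}\,\frac{z^{m+1}\sigma}{\sigma+pz^{e+1}}.$$

Since $e\le m$, the last fraction lies between $z^{m+1}\sigma/(\sigma+p)$ and $\sigma/(\sigma+p)$. These differ by at most $(m+1)(1-z)$. As $\sum_m m(m+1)g^{-m-1}$ converges, (2) follows. ∎

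**Lemma 2.3.** Every feasible function of index $\alpha\in(0,1)$ is attained.

**Proof.** Let $h$ be such a function, with approximant $F$. By Lemma 1.2 we may replace $h(x)$ by $2^{F(\log x)}$, which is continuous and eventually increasing. Fix $b$ with $\alpha b>\log g$.

Give the pair $(m,j)$ the mass $g^{-m-1}$, and order the pairs lexicographically. The total mass of $(m,j)$ and all later pairs is

$$\tau(m,j)=g^{-m-1}\Big(m-j+\frac m{g-1}+\frac g{(g-1)^2}\Big).$$

The ratio of consecutive values of $\tau$ tends to 1. We choose $e$ and $\nu$ so that

$$h(1/p(m,j))\sim1/\tau(m,j).\tag{3}$$

To do this, compute a rational $\theta$ within $1/m$ of $\log(1/\tau(m,j))$. For large $m$ we have $F(0)\le\theta<F(m^2)$. Bisection finds an integer $i$ with $F(i)\le\theta<F(i+1)$, and interpolation gives a rational $x$ with $F(x)=\theta$. Put

$$e=\Big\lceil\frac{x+\lceil\log m\rceil}b\Big\rceil-1,$$

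and let $\nu$ be an integer within 1 of $2^{b(e+1)-x}$. For the finitely many pairs where this procedure does not give positive integers, take $e=\nu=1$.

All this takes time polynomial in $\log m$. We have $m-1\le\nu\le2mq+1$ and $e\sim m\log g/(\alpha b)$, so Lemma 2.1 applies. Also $p\sim2^{-x}$, which gives (3).

Let $\Phi(s)$ be the total mass of the debts with $p(m,j)\le s$. Fix $\varepsilon>0$. By (3), for small $s$ the inequality $p(m,j)\le s$ holds whenever $\tau(m,j)\le(1-\varepsilon)/h(1/s)$, and fails whenever $\tau(m,j)\ge(1+\varepsilon)/h(1/s)$. The pairs with $\tau\le t$ have total mass equal to the largest value of $\tau$ not exceeding $t$, and this is asymptotic to $t$ as $t\to0$. Therefore

$$\Phi(s)\sim1/h(1/s)\qquad(s\to0).$$

Since $\sigma/(\sigma+p)=\int_{p/\sigma}^\infty(1+w)^{-2}\,dw$, the sum in (2) equals

$$\int_0^\infty\frac{\Phi(\sigma w)}{(1+w)^2}\,dw\ \sim\ \Phi(\sigma)\int_0^\infty\frac{w^\alpha}{(1+w)^2}\,dw=\frac{\pi\alpha}{\sin\pi\alpha}\,\Phi(\sigma).$$

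Dominated convergence applies here. The function $\Phi$ is bounded and nondecreasing, so R1 gives $\Phi(\sigma w)/\Phi(\sigma)=O(1+w^{\alpha'})$ uniformly for small $\sigma$, for any fixed $\alpha'\in(\alpha,1)$.

Because $\alpha<1$, the error term in (2) is negligible. Hence $1-z$ times the series (1) is asymptotic to

$$\frac{g\sin\pi\alpha}{\pi\alpha\,q^\alpha}\;h\Big(\frac1{1-z}\Big).$$

This product has nonnegative coefficients, whose partial sums are $k(n)=N_K(n)/q^n$. By R2,

$$k(n)\sim c\,h(n),\qquad c=\frac{g\sin\pi\alpha}{\pi\alpha\,q^\alpha\,\Gamma(1+\alpha)}.$$

Now replace every letter in the strings of $K$ by $b$ copies of itself, and append an arbitrary string of length less than $b$ over two new letters. The resulting language has $2^nk(\lfloor n/b\rfloor)$ strings of length $n$, so it attains $cb^{-\alpha}h$. The constant $cb^{-\alpha}$ is limit computable and depends only on $\alpha$ and $b$. By Lemma 1.2 we may divide $h$ by it beforehand. ∎

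The grammar thus never verifies a computation. It can excuse a block by finding an error in it, and it must pay for any block in which there is none. Correct computations are rare, but each makes the automaton wait so long for payment that the few largest debts determine how long $u$ can be. By choosing the waiting times, the computations choose the number of strings.

**Lemma 2.4.** Suppose $f$ and $h$ are attained and have indices $\alpha,\alpha'>-1$. Then $c_1xf(x)h(x)$ and $c_2f(\sqrt x)/\sqrt x$ are attained, where $c_1$ and $c_2$ are positive computable functions of the indices.

**Proof.** For the first, concatenate languages over disjoint alphabets which attain $f$ and $h$. Their counting functions are convolved. By R1 and dominated convergence, the convolution divided by $2^n nf(n)h(n)$ tends to

$$c_1=\int_0^1t^\alpha(1-t)^{\alpha'}dt.$$

For the second, let $N_L(r)=2^rk(r)$ with $k\sim f$. Let $D$ be the language of balanced strings over a new pair of brackets. Substitute $aaD$ for each letter $a$, and append a string of length less than 2 over two further new letters. The generating function of $aaD$ is $(1-\sqrt{1-4z^2})/2$. Hence the new language has $2^nk'(\lfloor n/2\rfloor)$ strings of length $n$, where for $n\ge1$

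$$k'(n)=[z^n]\sum_rk(r)\big(1-\sqrt{1-z}\big)^r=\sum_{r=1}^nk(r)\,\frac r{2n-r}\binom{2n-r}n2^{r-2n}.$$

The last equality is the ballot formula. By Stirling's formula, the multiplier of $k(r)$ is asymptotic to $re^{-r^2/4n}/(2\sqrt\pi\,n^{3/2})$ when $r=O(\sqrt n)$. For all $r$ it is $O(rn^{-3/2}e^{-\eta r^2/n})$, with an absolute constant $\eta>0$. Any fixed number of initial terms contributes $O(n^{-3/2})$, which is negligible. Putting $r=t\sqrt n$ and using R1, we obtain

$$k'(n)\sim\frac{f(\sqrt n)}{\sqrt n}\cdot\frac1{2\sqrt\pi}\int_0^\infty t^{\alpha+1}e^{-t^2/4}\,dt.$$

Replacing $n$ by $\lfloor n/2\rfloor$ multiplies the constant by $2^{(1-\alpha)/2}$. ∎

**Theorem 2.5.** For every feasible function $f$ of index $\alpha>-1$ there is a context-free language $L$ with

$$N_L(n)\sim2^nf(n).$$

**Proof.** The constants of Lemma 2.4 will be limit computable, so Lemma 1.2 allows us to compensate for them in advance.

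Suppose first that $\alpha>1$, and put $k=\lceil\alpha\rceil$. The function $h(x)=(f(x)/x^{k-1})^{1/k}$ is feasible, with index $(\alpha-k+1)/k\in(0,\tfrac12]$. It is attained by Lemma 2.3. Then $k-1$ applications of the first part of Lemma 2.4 give $x^{k-1}h(x)^k=f(x)$.

For general $\alpha$, the second part of Lemma 2.4 reduces the problem for $f$ to that for a constant multiple of $xf(x^2)$, whose index is $2\alpha+1$. Each such reduction doubles $\alpha+1$, so finitely many lead to the first case. ∎

**Corollary 2.6.** Let $\alpha>-1$. There is a context-free language with $N_L(n)=2^nn^{\alpha+o(1)}$ iff $\alpha$ is limit computable.

**Proof.** Necessity holds because $N_L$ is computable. Conversely, let $\alpha_i$ be the last rational listed in $i$ steps by a program approximating $\alpha$, or 0 if there is none. Let $F$ be continuous, zero on $[0,1]$, and of slope $\alpha_i$ on $[2^i,2^{i+1}]$. Then $2^{F(\log x)}$ is feasible of index $\alpha$ and equals $x^{\alpha+o(1)}$. ∎

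**Remark 2.1.** For a fixed index, the grammar depends on $f$ only through the text of the program $\Pi$. It can therefore be computed from a program for $F$.

## 3. COMPARING GRAMMARS

We now return to derivational complexity. Call a sequence of rationals $x_0,x_1,\dots$ *admissible* if it lies between two positive constants, $x_m$ is computable in time polynomial in $\log m$, and $x_{m+1}-x_m\to0$.

**Theorem 3.1.** For every admissible sequence there is a grammar $G$ whose complete samples satisfy

$$d(S_n,G)=x_{\lfloor\log n\rfloor}+o(1).$$

**Proof.** Suppose first that $2\le x_m\le k-1$ for an integer $k$. Put

$$f(t)=\frac{k-x_m}{x_m-1},\qquad m=\lfloor\log t\rfloor.$$

This function is feasible of index 0, so it is attained by a language $L_1$, which we may take to omit the empty string. A grammar for $L_1$ in the normal form of Greibach (1965) derives each string $y$ in exactly $l(y)$ steps.

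Let $L_2=\{a_1,a_2\}^+$, with new letters. The productions

$$Y\to Z_1Y\mid Z_1,\qquad Z_i\to Z_{i+1}\quad(1\le i<k-1),\qquad Z_{k-1}\to a_1\mid a_2$$

derive each of its strings in exactly $k\,l(y)$ steps. Join the two grammars by a new start variable to form $G$.

The sample $S_n$ contains asymptotically $2^{n+1}f(n)$ strings of $L_1$ and $2^{n+1}$ strings of $L_2$. The average of $1/l(y)$ tends to zero, so the extra initial step is negligible. Thus

$$d(S_n,G)=\frac{f(n)+k}{f(n)+1}+o(1)=x_{\lfloor\log n\rfloor}+o(1).$$

In general, choose an integer $j$ with $jx_m\ge2$ for all $m$. Construct a grammar for the sequence $jx_m$, and replace each terminal by $j$ copies of itself. This divides the complexity by $j$ and shifts $\lfloor\log n\rfloor$ by a bounded amount. ∎

Admissibility is a mild restriction, because any computable sequence can be slowed down.

**Lemma 3.2.** Let $y_0,y_1,\dots$ be a computable sequence of rationals lying between two positive constants, and let $u$ be a computable function on the natural numbers. One can construct an admissible sequence and integers $m_0<m_1<\cdots$ such that:

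(a) $x_{m_i}=y_i$, and $x_m=y_i$ for $m_i\le m\le u(m_i)$;

(b) $x_m$ lies between $y_i$ and $y_{i+1}$ for $m_i\le m\le m_{i+1}$.

**Proof.** Put $m_i=2^{s_i}$, where $s_0=0$ and $s_{i+1}$ is $s_i+2+u(m_i)$ plus the time needed to compute $u(m_i)$ and $y_{i+1}$. Let $x_0=y_0$. Let $x_m=y_i$ from $m_i$ to $m_{i+1}/2$, and let it then move linearly to $y_{i+1}$ at $m_{i+1}$.

To find $x_m$ one needs only the $s_i$ and $y_i$ with $s_i\le1+\log m$. These are found in the required time by running the computations under a time limit. ∎

A *summability method* will mean a computable matrix of nonnegative reals $\mu(t,n)$ whose rows sum to 1 and whose columns tend to 0. It replaces $d(S_n,G)$ by

$$d_t^\mu(G)=\sum_n\mu(t,n)\,d(S_n,G).$$

Ordinary convergence and the Cesàro, logarithmic and Euler means are of this kind. So are the Abel and Borel means along computable sequences of parameters.

**Lemma 3.3.** For each method $\mu$ and positive rationals $y,y'$ there are an admissible sequence and rows $t_i\to\infty$ with the following property. Row $t_i$ puts weight $1-o(1)$ on those $n$ for which $x_{\lfloor\log n\rfloor}$ equals $y$ if $i$ is even, and $y'$ if $i$ is odd.

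**Proof.** Given $m\ge1$, search for $t\ge m$ and $m'>m$ such that

$$\sum_{2^m\le n<2^{m'}}\mu(t,n)>1-1/m.$$

The search succeeds by the conditions on $\mu$. Put $u(m)=m'$ and apply Lemma 3.2 to $y,y',y,y',\dots$. Take for $t_i$ the row found for $m_i$. ∎

**Corollary 3.4.**

(a) For every method $\mu$ there is a grammar $G$ for which $d^\mu_t(G)$ diverges.

(b) The limits of convergent sequences $d(S_n,G)$, for grammars of infinite languages, are exactly the positive limit computable reals.

(c) The set of grammars for which $d(S_n,G)$ converges is $\Pi^0_3$-complete.

**Proof.** Part (a) follows from Lemma 3.3 and Theorem 3.1.

For (b), the sequence $d(S_n,G)$ is computable and is eventually at least $1/l(G)$. The converse follows from Lemma 3.2 and Theorem 3.1.

For (c), Cauchy's criterion is a $\Pi^0_3$ condition. It is $\Pi^0_3$-complete to decide whether all members of a uniformly enumerable family $E_0,E_1,\dots$ are finite. Enumerate such a family with at most one new element at each odd stage and none at even stages. Put $y_s=2+2^{-i}$ if $E_i$ receives an element at stage $s$, and $y_s=2$ otherwise. This sequence converges iff every $E_i$ is finite. Lemma 3.2, Theorem 3.1 with $k=4$, and Remark 2.1 turn it effectively into a grammar whose complexity converges iff the sequence does. ∎

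**Remark 3.1.** One grammar defeats all the methods in an effective list: in Lemma 3.3, take for $u(m)$ the largest value obtained from the first $m$ methods. Some computability assumption is necessary. There are only countably many grammars, so a diagonal argument gives a subsequence of samples along which all their complexities converge.

It might still be hoped that divergence afflicts only badly designed grammars, which a machine would never prefer. To exclude this we compare all grammars for a language, using the combined measure

$$\gamma_t(G)=l(G)+\lambda\,d^\mu_t(G),$$

where $\lambda$ is the weight given to derivational complexity.

**Theorem 3.5.** There is a constant $\lambda_0$ such that, for every $\lambda\ge\lambda_0$ and every method $\mu$, some context-free language $L$ has the following property. For each grammar $G$ of $L$ there is another grammar $G'$ of $L$ with

$$\gamma_t(G')<\gamma_t(G)-1\quad\text{for infinitely many }t.$$

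**Proof.** Apply Lemma 3.3 with $y=1$ and $y'=\lceil\lambda\rceil$. By Theorem 2.5, choose $L_1$ with $N_{L_1}(n)\sim2^nx_{\lfloor\log n\rfloor}$. Put $L=L_1\cup L_2$, where $L_2=\{a_1,a_2\}^+$ uses new letters.

Let $v_n$ be the proportion of $S_n$ which lies in $L_2$, and put $V_t=\sum_n\mu(t,n)v_n$. Then $v_n=1/(1+x_{\lfloor\log n\rfloor})+o(1)$. Hence $V_{t_i}$ tends to $1/2$ for even $i$, and to a number less than $1/\lambda$ for odd $i$.

Let $G$ generate $L$ from the variable $X$. Let $s$ be the total length of its productions which contain $a_1$ or $a_2$. Deleting these leaves a grammar for $L_1$ with the same derivation lengths. Form $G_j$ by making this deletion and adding a new start variable $X'$, a new variable $Y$, and the productions

$$X'\to X\mid Y,\qquad Y\to wY\quad(l(w)=j),\qquad Y\to w\quad(1\le l(w)\le j),$$

where $w$ ranges over $L_2$. Then $L(G_j)=L$. The added productions have a total length $h_j$ which depends only on $j$.

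For $w\in L_1$ we have $d(w,G_j)=d(w,G)+1$. For $w\in L_2$ we have $d(w,G_j)\le l(w)/j+2$, whereas $d(w,G)\ge l(w)/s$. Therefore

$$\gamma_t(G_j)-\gamma_t(G)\le h_j-s+\lambda V_t\Big(\frac1j-\frac1s\Big)+o(1).\tag{4}$$

Put $s_0=h_1+3$ and $\lambda_0=4s_0(h_{2s_0}+2)$.

*Case 1.* If $s\ge s_0$, take $j=1$ and the rows $t_i$ with $i$ odd. The right side of (4) is at most $-2+o(1)$.

*Case 2.* If $s<s_0$, take $j=2s_0$ and the rows $t_i$ with $i$ even. The right side is at most $h_j-\lambda/(4s_0)+o(1)\le-2+o(1)$. ∎

A machine whose guess is always within 1 of the best compatible grammar therefore cannot settle on a grammar for this language. The obstacle lies in the language itself. Rules which speed up the derivation of $L_2$ are worth their length at some times and not at others.

We finish with two cases in which convergence holds. The first uses the following result of Banderier and Drmota (2015). If every string has finitely many derivation trees in a grammar, then on each residue class of some modulus the number of trees with yield of length $n$ is eventually zero or is asymptotic to $c\rho^nn^\alpha$ with $c,\rho>0$.

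**Theorem 3.6.** If $G$ is unambiguous, then $d(S_n,G)$ converges along each residue class of some modulus. In particular, it is Cesàro summable.

**Proof.** We may assume that $L=L(G)$ is infinite. The sum $D(n)$ of $d(y,G)$ over strings of length $n$ counts derivation trees with one internal node marked. These are the trees of a grammar whose variables record whether their subtree contains the mark. The quoted result thus applies to both $N_L$ and $D$, with a common modulus.

On a class where $N_L$ is not eventually zero, $D(n)/(nN_L(n))$ is bounded above and away from zero. Given the form of the asymptotics, it must converge. Up to $o(1)$, the number $d(S_n,G)$ is the average of these limits, weighted by the shares of the classes in $S_n$.

Only the classes with the lexicographically largest pair $(\rho,\alpha)$ for $N_L$ have shares which do not tend to zero. If $\rho>1$, summing geometric series shows that these shares converge along each residue class of $n$. Otherwise $\rho=1$ and $\alpha\ge0$, since $N_L$ is integral, and summing $n^\alpha$ gives the same conclusion. ∎

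The second case retains all grammars but changes the mean. Let $n$ be the greatest length occurring in a sample $S$, and let $S'$ consist of its strings of length greater than $n-\sqrt n$. For $\beta>0$, put

$$d_\beta(S,G)=-\frac1{\beta n}\log\Big(\frac1{|S'|}\sum_{y\in S'}2^{-\beta d(y,G)}\Big).$$

As $\beta\to0$ this tends to the arithmetic mean of $d(y,G)/n$ over $S'$.

**Theorem 3.7.** For every grammar $G$ of an infinite language and every $\beta>0$, the sequence $d_\beta(S_n,G)$ converges.

**Proof.** Remove useless variables, and allow $\beta\ge0$. Say that a string derivable from a variable $Y$ has weight $2^{-\beta d}$, where $d$ is the length of its shortest derivation from $Y$. Let $U_Y(n)$ be the total weight of such terminal strings of length $n$, and put $\rho_Y=\limsup U_Y(n)^{1/n}$. The largest of these numbers is $\rho=\rho_X$, where $X$ is the start variable. It is finite and positive.

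Among the variables with $\rho_Y=\rho$, choose $Y$ with a minimal set of reachable variables. Any variable reachable from $Y$ then either reaches $Y$ or has a smaller rate. Let $C(i,j)$ be the total weight of the strings $uYv$ derivable from $Y$, with $u,v$ terminal strings of lengths $i,j$. We claim that for each $0<r<\rho$ there are $i,j$ with

$$i+j>0\quad\text{and}\quad C(i,j)\ge r^{i+j}.\tag{5}$$

If $Y$ derives a string with two occurrences of $Y$, expand the second into a terminal string of length $n$. This gives $C(i_0,j_0+n)\ge c\,U_Y(n)$ for fixed $i_0,j_0$ and $c>0$, and (5) follows.

Otherwise, in every derivation tree from $Y$, the nodes whose labels can reach $Y$ form a single path from the root. Let $Z$ label its last node. The variables below this node have rates less than some $r_1<\rho$. Cut a shortest derivation there, and complete the upper part by a fixed derivation of $u_ZYv_Z$ from $Z$. We obtain

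$$U_Y(n)\le c\sum_Z\ \sum_{i+j\le n}C\big(i+l(u_Z),\,j+l(v_Z)\big)\,r_1^{\,n-i-j}.$$

If (5) failed, this would give $\rho_Y\le\max(r,r_1)<\rho$. The claim is proved.

Now nest $t$ of the contexts counted in (5), and complete the derivation in a fixed way. Since $i$ and $j$ are fixed, different choices give different strings. Thus

$$U_X\big(t(i+j)+n_0\big)\ge c\,r^{t(i+j)}$$

for constants $n_0$ and $c>0$. Every interval $(n-\sqrt n,n]$ with $n$ large contains such a length. Letting $r$ approach $\rho$, and using the definition of $\rho$ for the upper bound, we get

$$\frac1n\log\sum_{n-\sqrt n<k\le n}U_X(k)\longrightarrow\log\rho.$$

Write $\rho=\rho(\beta)$ and apply this both at $\beta$ and at 0. Then $d_\beta(S_n,G)$ tends to $\beta^{-1}\log(\rho(0)/\rho(\beta))$. ∎

Up to renaming, a language has only finitely many grammars of each length. Every infinite context-free language therefore has a grammar of least limiting cost under an exponential mean, however small $\beta$ may be. Among the unambiguous grammars of a language, the Cesàro mean is enough. For arbitrary grammars under the arithmetic mean, no summability method of the kind considered here will serve.

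Several questions remain. We have not treated indices $\alpha\le-1$, and we do not claim that feasibility is necessary in Theorem 2.5. Theorem 3.5 is proved only for large $\lambda$, although Corollary 3.4 does not depend on this weight. Finally, our grammars are not linear, and we do not know whether a single summability method serves for all linear grammars.
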